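\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dn}{\mathbb{D}_n}
\newcommand{\E}{\mathbb{E}}

\title{Effective Sparsity and Adaptation without a Hyperprior\\ for Bayesian Neural Networks in Besov Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard prior for a ReLU network of depth $L$ and width $W$ makes exactly $S$ of its parameters nonzero. Existing theory either tunes $S$ to the smoothness of the regression function or treats it as unknown. We ask what happens when $S$ is fixed and far too large. For wide networks with few connections per unit, we show that the posterior pays not for $S$ but for $\nu=c^{2L+1}/W^2$, where $c$ is the mean number of connections entering a unit. At fixed depth, the squared contraction rate on a Besov space is $n^{-2s/(2s+d)}+n^{o(1)}\nu/n$. The second term cannot be reduced by a power of $n$, and the posterior is inconsistent when $\nu$ is polynomially larger than $n$. In particular, one prior with more nonzero parameters than observations adapts to the smoothness at the minimax rate, with no logarithmic factor, hyperprior, heavy tail or tempering. The upper bound also holds for a continuous shrinkage prior.
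\end{abstract}

\section{Introduction}

Neural networks often have many more parameters than there are observations. In a Bayesian neural network (BNN), the prior has to keep these parameters from fitting the noise. The best studied way to do so is the spike-and-slab prior. It selects $S$ parameters uniformly at random, draws them from a slab distribution, and sets the others to zero.

\citet{lee2022} proved that this prior gives a nearly minimax posterior when the regression function belongs to a Besov space. Their Theorem 1 chooses $S$ from the smoothness. Their Theorem 2 handles unknown smoothness through a hyperprior on the size of the network. The linear model suggests that one of these two devices is unavoidable. With an orthogonal design and a wide slab, each of $S$ nonzero coefficients adds about $\sigma^2/n$ to the posterior spread, however simple the truth is.

A network differs from a linear model because a single weight does nothing. It acts only as part of a path to the output, and on $[0,1]^d$ a single path computes an affine function. Nonlinearity arises only where two paths meet. This leads to the question of this paper: \emph{if $S$ is fixed and much too large, how much of it does the posterior pay for?}

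\subsection{Related works}

\citet{schmidt2020} and \citet{suzuki2019} obtained nearly minimax rates for sparse ReLU networks on H\"older and Besov spaces. \citet{polson2018} and \citet{lee2022} proved the Bayesian counterparts. \citet{lee2025} extended them to anisotropic and composite Besov spaces and to adaptive shrinkage priors, at the minimax rate multiplied by $(\log n)^{3/2}$. These three Bayesian papers are the closest to ours. They treat the prior with fixed $(L,W,S)$ as nonadaptive and obtain adaptation from a prior on the architecture. \citet{bai2020} and \citet{sun2022} include each weight independently with a small probability. In all of these works the complexity of a network is measured by its total number of active parameters.

For dense networks, \citet{kong2025} allow Gaussian weights and adapt through a prior on the width. \citet{castillo2025} adapt on a fixed architecture by means of heavy-tailed weights, mainly for tempered posteriors. \citet{agapiou2026} and \citet{nguyen2026} give recent results for tempered posteriors of shallow networks. The adaptive rates in these papers contain logarithmic factors.

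It is known in the pruning literature that weights lying on no input-output path should not be counted \citep{vysogorets2023,pasande2026}. We start from this observation, although the count that governs the posterior turns out to be much smaller. Our approximation lemma combines the caching idea of \citet{yarotsky2017}, who saved a logarithm for univariate Lipschitz functions, with the coding of sparse coefficient vectors used by \citet{siegel2023} and \citet{yang2024}.

\subsection{Main contribution}

Let $c$ be the mean number of connections entering a hidden unit, and let $\nu=c^{2L+1}/W^2$. We consider priors with $c\ge1$ and $\max\{n,c\}\,c^{L-1}\le W$.

We prove a contraction rate in which $\nu$ takes the place of $S$ (Theorem \ref{thm:upper}), and a lower bound with the same power of $n$ (Theorem \ref{thm:lower}). At fixed depth, consistency is lost near
\[
S=W^{1+2/(2L+1)}\,n^{1/(2L+1)},
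\]
which can be an arbitrarily large power of $n$.

It follows that the fixed choice $W=3n$, $S=LW$ is adaptive. Its ordinary posterior contracts at the rate $n^{-s/(2s+d)}$, so both the hyperprior and the logarithmic factor of the results above disappear (Corollary \ref{cor:adaptive}). We also revisit the two spike-and-slab priors of \citet{lee2022}. The hyperprior in their adaptive prior can be replaced by a point mass, and their nonadaptive prior adapts without any change once the likelihood is tempered (Theorem \ref{thm:original}).

Section \ref{sec:setup} fixes the setting. Section \ref{sec:main} states the results, Section \ref{sec:example} works out an example, and Section \ref{sec:conclusions} lists what remains open. Proofs are in the appendix.

\section{Preliminaries}\label{sec:setup}

\subsection{Notation}

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Positive constants $C$ and $\kappa$ may change from line to line. The covering number is $\mathcal N(\epsilon,\mathcal F,\norm{\cdot}_\infty)$. Hyperparameters depend on $n$, and we omit this subscript.

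\subsection{Model}

The data $\Dn=(X_i,y_i)_{i=1}^n$ are independent observations from
\begin{equation}\label{eq:model}
y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P_X,\qquad \xi_i\sim N(0,\sigma^2),
\end{equation}
where $\xi_i$ is independent of $X_i$ and $\sigma>0$ is known. As in \citet{lee2022}, $P_X$ has a bounded density on $[0,1]^d$, which may vanish, and $|f_0|\le F$. Put $\norm{f}_n^2=n^{-1}\sum_if(X_i)^2$, with the same notation for vectors in $\mathbb R^n$, and put $\bar f=(-F)\vee(f\wedge F)$. We say that the posterior \emph{contracts at rate $\epsilon_n$} if
\[
\Pi\big(\norm{f-f_0}_n+\norm{\bar f-f_0}_{L^2(P_X)}>M_n\epsilon_n\mid\Dn\big)\to0
\]
in probability for every $M_n\to\infty$. The prior and the likelihood use the unclipped $f$.

\subsection{Function spaces}

Let $0<p,q\le\infty$, $s>0$ and $r=\lfloor s\rfloor+1$. Let $w_{r,p}(f,t)$ be the $r$-th modulus of smoothness of $f$ in $L^p([0,1]^d)$. The Besov space $B^s_{p,q}$ consists of the functions for which
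\[
\norm{f}_{B^s_{p,q}}=\norm{f}_{L^p}+\norm{t^{-s}w_{r,p}(f,t)}_{L^q(dt/t)}
\]
is finite. We assume throughout that
\begin{equation}\label{eq:besov}
f_0\in B^s_{p,q},\qquad s>d(1/p-1/2)_+ .
\end{equation}
For the uniform design, the minimax rate on a ball of this space is $n^{-s/(2s+d)}$ \citep{donoho1998,gine2016}. Our constants depend on $f_0$ only through $F$ and its Besov norm, so the results are uniform on such balls.

\subsection{Sparse neural network}

Let $\zeta(t)=t\vee0$. A network with $L\ge2$ hidden layers of width $W\ge d$ is
\[
f_\theta=A_{L+1}\circ\zeta\circ A_L\circ\cdots\circ\zeta\circ A_1 ,
\]
where the $A_l$ are affine maps. The vector $\theta$ of weights and biases has
\[
T=(L-1)W^2+(L+d+1)W+1
\]
coordinates. For $B\ge1$ let $\Theta(L,W,S,B)=\{\theta:\norm{\theta}_0\le S,\ \norm{\theta}_\infty\le B\}$. The spike-and-slab prior is
\begin{equation}\label{eq:prior}
\begin{gathered}
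\gamma\ \text{is uniform on the subsets of }\{1,\dots,T\}\text{ of size }S,\\
\theta_j\overset{\text{i.i.d.}}{\sim}U[-B,B]\ \ (j\in\gamma),\qquad \theta_j=0\ \ (j\notin\gamma).
\end{gathered}
\end{equation}
We define its density $\rho$, its mean degree $c$ and its \emph{effective sparsity} $\nu$ by
\[
\rho=\frac ST,\qquad c=\rho W,\qquad \nu=\frac{c^{2L+1}}{W^2}.
\]
We call the prior \emph{dilute} if
\begin{equation}\label{eq:dilute}
c\ge1\qquad\text{and}\qquad (n\vee c)\,c^{L-1}\le W .
\end{equation}
The second condition is equivalent to the two inequalities
\begin{equation}\label{eq:dilute2}
\nu\le c,\qquad \nu n^2\le c^3 .
\end{equation}
A dilute prior has $S\ge W\ge n$, so a bound that counts nonzero parameters does not even give consistency.

\section{Main results}\label{sec:main}

We assume \eqref{eq:model} and \eqref{eq:besov} in all statements. Below, $A$ is any fixed number. The integer $L_0\ge5$ is defined after Lemma \ref{lem:approx}. It depends only on $(s,p,d)$, and it is bounded when $(s,1/p)$ ranges over a compact subset of the region \eqref{eq:besov}.

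\subsection*{Spike-and-slab prior}

\begin{theorem}\label{thm:upper}
Let the prior \eqref{eq:prior} be dilute, with $L_0\le L\le\log n$, $W\le n^A$ and $n\le B\le n^A$. Fix $\eta>0$ and suppose that $\nu\le n^{1-2\eta}$. Then the posterior contracts at rate
\[
\epsilon_n=L^2\left(n^{-s/(2s+d)}+\sqrt{n^{\eta}\nu/n}\right).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{pf:upper}.
\end{proof}

The form of $\nu$ has a simple explanation. At fixed depth, a fraction of order $c^{L-1}/W$ of the units in layer $L-1$ can be reached from an input or a bias. A unit in layer $L$ therefore receives two such signals with probability of order $(c^L/W)^2$, and the output reads about $c$ units. The product is $\nu$.

The next theorem shows that the posterior does pay for these units. Define a set $K\subset[0,1]$ as follows. At stage $j=1,2,\dots$, remove an open interval of length $2^{-j}/(j(j+1))$ from the middle of each of the $2^{j-1}$ remaining intervals. The set $K$ that is left has measure $1/2$. Let $P_X^*$ be uniform on $K\times[0,1]^{d-1}$. Its density is at most $2$.

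\begin{theorem}\label{thm:lower}
Let the prior \eqref{eq:prior} be dilute, with fixed $L\ge L_0$ and $W\le B\le n^A$. Suppose that $\nu=n^{b+o(1)}$.
\begin{enumerate}[(a)]
\item If $d/(2s+d)<b<1$ and $P_X=P_X^*$, then, in probability,
\[
\Pi\Big(\norm{f_\theta-f_0}_n^2\le\frac{\sigma^2\nu}{n(\log n)^4}\ \Big|\ \Dn\Big)\to0 .
\]
\item If $b>1$, then for every $P_X$ with bounded density, $\Pi(\norm{f_\theta-f_0}_n^2\le\sigma^2/6\mid\Dn)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{pf:lower}.
\end{proof}

Both lower bounds hold for every $f_0$ under consideration, including $f_0=0$.

\subsection*{Adaptive estimation}

If $S=LW$ and $W\ge L+d+2$, then $1\le c\le L/(L-1)$. Hence $c^{L-1}\le e$ and $\nu\lesssim W^{-2}$, and the prior is dilute as soon as $W\ge3n$. Theorem \ref{thm:upper} with $\eta=1/2$ gives the following.

\begin{corollary}\label{cor:adaptive}
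Take $W=3n$, $S=LW$ and $B=n$ in \eqref{eq:prior}. If $L$ is fixed, the posterior contracts at rate $n^{-s/(2s+d)}$ for every $(s,p,q)$ with $L_0\le L$. If $L\to\infty$ and $L\le\log n$, it contracts at rate $L^2n^{-s/(2s+d)}$ for every $(s,p,q)$.
\end{corollary}

Thus one prior attains the minimax rate on any prescribed compact range of $(s,1/p)$. On the whole range, the loss is a factor that diverges as slowly as we wish.

We turn to the two priors of \citet{lee2022}. Their Theorem 2 uses $L=\lceil H_n\log n\rceil$, $W=H_nN$, $S=LW$ and $B=N^{H_n}$, with a hyperprior on $N$. Part (a) below sets $N=n$. Part (b) covers the orders of magnitude used in their Theorem 1 for a nominal smoothness $s_0$. For $0<\alpha<1$, let $\Pi_\alpha(\cdot\mid\Dn)$ be the posterior computed from the $\alpha$-th power of the likelihood.

\begin{theorem}\label{thm:original}
\leavevmode
\begin{enumerate}[(a)]
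\item Let $H_n\to\infty$ be integers with $H_n\le\log\log n$. Take $L=\lceil H_n\log n\rceil$, $W=H_nn$, $S=LW$ and $B=n^{H_n}$. Then the posterior contracts at rate $n^{-s/(2s+d)}(\log n)^{3/2}$ for every $(s,p,q)$.
\item Fix $s_0>0$ and $0<\alpha<1$. Take $L\asymp\log n$, $W\asymp n^{d/(2s_0+d)}$, $S\asymp LW$ and $\log B\asymp\log n$. Then for every $(s,p,q)$ with $s\ge s_0$ and every $M_n\to\infty$, in probability,
\[
\Pi_\alpha\big(\norm{f_\theta-f_0}_n>M_n(\log n/n)^{s/(2s+d)}\mid\Dn\big)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{pf:original}.
\end{proof}

\subsection*{Shrinkage prior}

Exact zeros are not essential. The next prior has the form of the relaxed spike-and-slab prior in Example 3 of \citet{lee2022}.

\begin{theorem}\label{thm:shrinkage}
Theorem \ref{thm:upper} and Corollary \ref{cor:adaptive} remain true if the coordinates of $\theta$ are independent with law
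\[
(1-\rho)\,N(0,a_n^2)+\rho\,U[-B,B],\qquad 0<a_n\le\frac{1}{n^2(L+1)((W+1)B)^{L+1}} .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{pf:shrinkage}.
\end{proof}

\section{Example}\label{sec:example}

Fix $L\ge L_0$ and $0\le b\le2$, and take
\[
W=B=n^{2L+2},\qquad S=\big\lfloor W^{1+2/(2L+1)}\,n^{b/(2L+1)}\big\rfloor .
\]
Then $\nu\asymp n^b$ and $c/n^2\to\infty$, so the prior is dilute by \eqref{eq:dilute2}. Table \ref{table} records what Theorems \ref{thm:upper} and \ref{thm:lower} give as $S$ increases.

\begin{table}[ht]
\centering
\caption{Behavior of the posterior when $\nu\asymp n^b$.}\label{table}
\begin{tabular}{lll}
\toprule
Range of $b$ & Rate & Lower bound\\
\midrule
$0\le b<d/(2s+d)$ & $n^{-s/(2s+d)}$ & minimax\\
$d/(2s+d)<b<1$ & $n^{(b-1)/2+o(1)}$ & every $f_0$, design $P_X^*$\\
$1<b\le2$ & inconsistent & every $f_0$, every design\\
\bottomrule
\end{tabular}
\end{table}

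Even in the first row, $S$ exceeds $n^{2L+2}$. The prior mean of the number of paths from an input coordinate to the output is of order $c^{L+1}/W=\sqrt{c\nu}$, which also exceeds $n$. So the minimax rate is not explained by discarding disconnected weights alone.

\section{Conclusions}\label{sec:conclusions}

For dilute spike-and-slab priors, the cost of an oversized sparsity level is measured by $\nu=c^{2L+1}/W^2$. When $\nu$ is small, the uniform choice of the support already acts as a prior on complexity, and a hyperprior is unnecessary.

Three questions are left open. The prior in Theorem \ref{thm:original}(b) is not dilute, and we have not proved that it adapts when $\alpha=1$. Theorem \ref{thm:lower}(a) uses a design with gaps, and the intermediate rate may be faster when the design density is bounded below. Finally, our results concern the exact posterior and do not address the cost of sampling from it.

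\appendix

\section{Posterior contraction}

The likelihood ratio $\Lambda(f)$ is given by
\[
\log\Lambda(f)=\frac1{\sigma^2}\sum_{i=1}^n\xi_i(f-f_0)(X_i)-\frac{n}{2\sigma^2}\norm{f-f_0}_n^2 .
\]
The first lemma is a version of the standard theorems of \citet{ghosal2007} and \citet{bhattacharya2019}.

\begin{lemma}\label{lem:contraction}
Let $\bar\epsilon_n\le\epsilon_n$ and $n\bar\epsilon_n^2\to\infty$. Suppose that there are functions $g_n$ with
\begin{equation}\label{eq:mass}
\norm{g_n-f_0}_{L^2}\lesssim\bar\epsilon_n,\qquad -\log\Pi(\norm{f-g_n}_\infty\le2/n)\lesssim n\bar\epsilon_n^2 .
\end{equation}
\begin{enumerate}[(i)]
\item If $-\log\Pi(E_n)/(n\bar\epsilon_n^2)\to\infty$, then $\Pi(E_n\mid\Dn)\to0$ in probability.
\item If $0<\alpha<1$ and $M_n\to\infty$, then $\Pi_\alpha(\norm{f-f_0}_n>M_n\bar\epsilon_n\mid\Dn)\to0$ in probability.
\item If the complements of the sets $\mathcal F_n$ satisfy the condition in (i), and $\log\mathcal N(2/n,\mathcal F_n,\norm{\cdot}_\infty)\lesssim n\epsilon_n^2$, then the posterior contracts at rate $\epsilon_n$.
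\end{enumerate}
\end{lemma}

We also use the inequality of \citet{anderson1955}: under a symmetric log-concave density, a symmetric convex set has at least the mass of any of its translates. It has the following consequence. Let $a$ be uniform on a centered cube, and let $\Phi$ be a linear map of rank at most $m$ into a Euclidean space, with $\norm{\Phi a}\le R$ on the cube. Then
\begin{equation}\label{eq:anderson}
P(\norm{\Phi a}\le\delta)\ge(1+2R/\delta)^{-m}.
\end{equation}
Indeed, $(1+2R/\delta)^m$ balls of radius $\delta$ centered in the range of $\Phi$ cover the image of the cube, and none has more mass than the ball at the origin.

\section{Complexity and approximation of sparse networks}

Put $Q=(W+1)B$ and $\lambda=L\log(nWB)$. Let $h_v$ be the function computed by a unit $v$. For parameters bounded by $B$, induction on the layer shows that $|h_v|\le Q^l$ in layer $l$, and that
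\begin{equation}\label{eq:lip}
\norm{f_\theta}_\infty\le Q^{L+1},\qquad \norm{f_\theta-f_{\theta'}}_\infty\le(L+1)Q^{L+1}\norm{\theta-\theta'}_\infty .
\end{equation}

We view $\gamma$ as a directed graph. Its \emph{sources} are the inputs $x_1,\dots,x_d$ and the constant $1$, all placed in layer $0$. A bias is an edge from the constant. A vertex is \emph{live} if it is a source or can be reached from one, and an edge is live if its tail is. Hidden units that are not live vanish identically. A hidden unit is \emph{relevant} if it has a path to the output. A \emph{junction} is a relevant unit with at least two live incoming edges. Define
\[
k(\gamma)=\text{the number of live edges that enter junctions}.
\]
This number does not decrease when edges are added. Let $\mathcal F(k)$ be the set of all $f_\theta$ such that $\norm{\theta}_\infty\le B$ and $\theta$ is supported in some $\gamma$ with $k(\gamma)\le k$.

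\begin{lemma}\label{lem:covering}
We have $\log\mathcal N(1/n,\mathcal F(k),\norm{\cdot}_\infty)\le C(k+1)\lambda$, where $C$ depends only on $d$.
\end{lemma}

The \emph{Bernoulli model} is the variant of \eqref{eq:prior} in which each edge belongs to $\gamma$ independently with probability $\rho$.

\begin{lemma}\label{lem:tail}
Fix $\eta>0$, and assume \eqref{eq:dilute} and $L\le(\log n)^2$. For large $n$ and all $t$ with $n^\eta(1\vee\nu)\le t\le n^{1-\eta}$,
\[
\Pi\Big(k(\gamma)>\frac{8Lt}{\eta\log n}\Big)\le6Le^{-t}.
\]
The same bound holds in the Bernoulli model.
\end{lemma}

\begin{lemma}\label{lem:mass}
Let $\theta^*\in\Theta(L,W,k_0,B)$ with $1\le k_0\le S$, and put $g=f_{\theta^*}$. The following hold with $C$ depending only on $d$.
\begin{enumerate}[(i)]
\item There is a set $\gamma^*$ with $\Pi(\gamma\supset\gamma^*)\ge T^{-k_0}$, also in the Bernoulli model, such that for every $\gamma\supset\gamma^*$,
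\[
\Pi(\norm{f_\theta-g}_\infty\le1/n\mid\gamma)\ge\exp\{-C(k_0+k(\gamma))\lambda\}.
\]
\item If $k_0+1\le W/2$ and $\rho\le1/4$, then $\Pi(\norm{f_\theta-g}_\infty\le1/n)\ge\exp\{-Ck_0(\lambda+c)\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:approx}
Assume \eqref{eq:besov}. There are positive integers $D$ and $A_0$, depending only on $(s,p,d)$ and locally bounded in $(s,1/p)$, and a constant $C$ with the following property. Let $N$ be large and put $k_0=\lceil C(N/\log N+L)\rceil$. If $L>D$, $B^{L-D}\ge N^{A_0}$ and $W\ge k_0$, then some $\theta^*\in\Theta(L,W,k_0,B)$ satisfies
\[
\norm{f_{\theta^*}-f_0}_{L^2}\le CN^{-s/d}.
\]
\end{lemma}

We set $L_0=5\vee(D+A_0)$.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:contraction}}

Since $P_X$ has a bounded density, Markov's inequality gives $\norm{g_n-f_0}_n=O_P(\bar\epsilon_n)$. Hence $\sum_i\xi_i(g_n-f_0)(X_i)=O_P(\sqrt n\,\bar\epsilon_n)$. Changing a function by at most $2/n$ changes such a sum by at most $2n^{-1}\sum_i|\xi_i|=O_P(1)$. By \eqref{eq:mass}, for $0<\alpha\le1$,
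\begin{equation}\label{eq:denominator}
\int\Lambda^\alpha\,d\Pi\ge\exp\{-O_P(n\bar\epsilon_n^2)\}.
\end{equation}
Moreover,
\[
\E[\Lambda(f)^\alpha\mid X_1,\dots,X_n]=\exp\{-\alpha(1-\alpha)n\norm{f-f_0}_n^2/(2\sigma^2)\}.
\]
Markov's inequality for the numerator of the posterior now gives (i) with $\alpha=1$, and (ii) with $\alpha<1$.

For (iii), let $(f_j)$ be a minimal $2/n$-net of $\mathcal F_n$. By the Gaussian tail bound and a union bound, with probability tending to one,
\[
\sum_i\xi_i(f_j-f_0)(X_i)\le Cn\epsilon_n\norm{f_j-f_0}_n\quad\text{for all }j .
\]
Thus, with probability tending to one, every $f\in\mathcal F_n$ with $\norm{f-f_0}_n>M_n\epsilon_n$ has $\log\Lambda(f)\le-M_n^2n\epsilon_n^2/(4\sigma^2)$. Together with \eqref{eq:denominator} and (i), this proves contraction in $\norm{\cdot}_n$.

Put $\Delta_j=\norm{\bar f_j-f_0}_{L^2(P_X)}^2$. The variables $(\bar f_j-f_0)^2(X_i)$ lie in $[0,4F^2]$, so Chernoff's bound gives $P(\norm{\bar f_j-f_0}_n^2<\Delta_j/2)\le e^{-n\Delta_j/(32F^2)}$. Take a union bound over the $j$ with $\Delta_j>C\epsilon_n^2$. With probability tending to one, $\Delta_j\le2\norm{f_j-f_0}_n^2+C\epsilon_n^2$ for all $j$. This transfers the rate to the clipped function. \qed

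\subsection{Proof of Lemma \ref{lem:covering}}\label{pf:covering}

Sources and hidden units are nonnegative on $[0,1]^d$. So a unit whose only live incoming edge comes from $u$, with weight $w$, computes $\zeta(wh_u)=\zeta(w)h_u$.

Take a live edge $e$ that enters a junction or the output. Starting at its tail, follow live edges backward until a junction or a source is reached. Each step is forced, and we call the endpoint the \emph{anchor} $a(e)$. The signal carried by $e$ is a scalar multiple of $h_{a(e)}$. Therefore
\[
h_v=\zeta\Big(\sum_{e}\beta_eh_{a(e)}\Big)\quad\text{for each junction }v,\qquad f_\theta=\sum_a\beta_ah_a .
\]
The first sum is over the at most $W+1$ live edges entering $v$. The second is over the at most $k+d+1$ junctions and sources. If $l(\cdot)$ denotes the layer, then $|\beta_e|\le B^{l(v)-l(a(e))}$ and $|\beta_a|\le Q^{L+1-l(a)}$.

This representation has at most $2k+d+1$ coefficients. Its shape is determined by the layers of the junctions and a list of at most $k$ pairs $(a(e),v)$. We may assume $k\le T$, so there are at most $e^{C(k+1)\lambda}$ shapes.

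Suppose that two members of $\mathcal F(k)$ have the same shape and that their coefficients differ by at most $\delta$. Then their junctions in layer $l$ differ by at most $lQ^l\delta$. This follows by induction from
\[
(W+1)\Big(Q^{l-1}\delta+\max_{l'<l}B^{l-l'}l'Q^{l'}\delta\Big)\le lQ^l\delta .
\]
Their outputs thus differ by at most $(k+d+1)(L+1)Q^{L+1}\delta$. This is at most $1/n$ for some $\delta$ with $\log(1/\delta)\lesssim\lambda$. For each shape, divide the range of the coefficients into cubes of side $\delta$, and choose one member of $\mathcal F(k)$ from each occupied cube. These members form the required net. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

The integer $S$ is a median of $\mathrm{Bin}(T,\rho)$, and $k(\gamma)$ is increasing in $\gamma$. The probability under \eqref{eq:prior} is therefore at most twice that in the Bernoulli model, where we prove the bound $3Le^{-t}$.

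Let $Y_0=d+1$, and let $Y_l$ be one plus the number of live units in layer $l$. Let $Z_{L+1}=1$, and let $Z_l$ be the number of relevant units in layer $l$. Put
\[
M=3L^2t+(d+1)c,\qquad m_l=M(1+2/L)^lc^{l-1}\quad(0\le l\le L).
\]
Then $Y_0\le m_0$. Given the earlier layers, $Y_l-1$ is binomial with mean at most $cY_{l-1}$. If $Y_{l-1}\le m_{l-1}$, Chernoff's bound shows that $Y_l-1>(1+1/L)cm_{l-1}$ has probability at most $e^{-cm_{l-1}/(3L^2)}\le e^{-t}$. Outside this event $Y_l\le m_l$, because $cm_{l-1}\ge L$. The same argument runs backward from the output. So, except with probability $2Le^{-t}$,
\begin{equation}\label{eq:sizes}
Y_{l-1}\le e^2Mc^{l-2},\qquad Z_l\le e^2Mc^{L-l}
\end{equation}
for all $1\le l\le L$.

Fix $l$ and condition on all edges that do not enter layer $l$. This determines the live vertices of layer $l-1$ and the relevant units of layer $l$. Suppose that \eqref{eq:sizes} holds for this $l$. The numbers $D_v$ of live edges entering the relevant units $v$ are independent binomial variables with mean $\mu=\rho Y_{l-1}$. By \eqref{eq:dilute},
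\[
c^{L-1}/W\le1/n,\qquad (c^L/W)^3=\nu c^{L-1}/W\le\nu/n .
\]
Since $M\lesssim L^2(t+c)$, it follows that
\[
\mu\lesssim L^2\big(t/n+(\nu/n)^{1/3}\big),\qquad
Z_l\mu^2\lesssim\frac{M^3c^{2L-2}}{W^2}\lesssim L^6\big(t^3/n^2+\nu\big).
\]
Put $u=n^{\eta/4}$. For large $n$, the assumptions on $t$ and $L$ give $u\mu\le1$ and $u^2Z_l\mu^2\le t$. Let $k_l=\sum_vD_v1\{D_v\ge2\}$. Because $P(D_v=j)\le\mu^j/j!$,
\[
\E u^{k_l}\le\Big(1+\sum_{j\ge2}\frac{(u\mu)^j}{j!}\Big)^{Z_l}\le e^{Z_lu^2\mu^2}\le e^t .
\]
Hence $k_l>2t/\log u$ has conditional probability at most $e^{-t}$. As $k(\gamma)=\sum_lk_l$, a union bound over $l$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:mass}}

Set to zero every coordinate of $\theta^*$ that lies on no path from a source to the output within the support of $\theta^*$. This does not change $g$. Let $\gamma^*$ be the remaining support and $U$ the set of its hidden units. In both models $\Pi(\gamma\supset\gamma^*)\ge T^{-k_0}$, since $k_0\le S$.

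(i) Let $E$ consist of $\gamma^*$ and all live edges of $\gamma$ that enter $U$. Each unit of $U$ is relevant and has a live incoming edge in $\gamma^*$. So every edge of $E\setminus\gamma^*$ enters a junction, and $|E|\le k_0+k(\gamma)$. For $\delta\le1$, the event that $|\theta_e-\theta_e^*|\le\delta$ for all $e\in E$ has probability at least $(\delta/2B)^{|E|}$.

The edges outside $\gamma^*$ that enter the output contribute a function $\sum_a\beta'_ah_a$, where we group the live ones by their anchors as in Appendix \ref{pf:covering}. Given all other weights, the $\beta'_a$ are linear forms in disjoint sets of independent uniform variables, and they are bounded by $Q^{L+1}$. By \eqref{eq:anderson}, they all lie in $[-\delta,\delta]$ with conditional probability at least $(1+2Q^{L+1}/\delta)^{-(k(\gamma)+d+1)}$.

Suppose that both events occur. Delete the edges outside $\gamma^*$ that enter the output, and then replace $\theta_e$ by $\theta_e^*$ on $E$. By induction on the layer, the units of $U$ now compute the same functions as under $\theta^*$, so the output is $g$. By \eqref{eq:lip},
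\[
\norm{f_\theta-g}_\infty\le(k(\gamma)+d+1)Q^L\delta+(L+1)Q^{L+1}\delta .
\]
This is at most $1/n$ for some $\delta$ with $\log(1/\delta)\lesssim\lambda$.

(ii) Let $E'$ be the set of all possible edges into $U$ or into the output. Then $|E'|\le(k_0+1)(W+1)\le T/2$. Revealing the edges of $E'$ one at a time gives
\[
\Pi(\gamma\cap E'=\gamma^*)\ge T^{-k_0}(1-2\rho)^{|E'|}\ge T^{-k_0}e^{-8c(k_0+1)}.
\]
On this event, $f_\theta$ depends only on the weights in $\gamma^*$. Require each of them to be within $(n(L+1)Q^{L+1})^{-1}$ of its value in $\theta^*$, and apply \eqref{eq:lip}. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Since $B^s_{p,q}\subset B^s_{2,q}$ for $p>2$, we may assume $p\le2$.

\paragraph{Step 1: quantization.}
We use the following Jackson inequality \citep[Section 4]{devore1988}. For each $j\ge0$ there is a function $P_j$, polynomial of coordinate degree less than $r$ on each dyadic cube of side $2^{-j}$, such that $\norm{f_0-P_j}_{L^p}\lesssim w_{r,p}(f_0,2^{-j})$. The right side is $O(2^{-js})$. Put $P_{-1}=0$ and $M_j=2^{jd}$, and write
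\[
(P_j-P_{j-1})(x)=\sum_{u\in\{0,\dots,r-1\}^d}a_{j,u}(i)\,(2^jx-i)^u,\qquad i=\lfloor2^jx\rfloor .
\]
By equivalence of quasi-norms on polynomials, $\norm{a_{j,u}}_p\le C_12^{-js}M_j^{1/p}$. A term with coefficient vector $a$ has $L^2$ norm at most $M_j^{-1/2}\norm{a}_2$. As $\norm{a}_2\le\norm{a}_p$, condition \eqref{eq:besov} shows that $P_j\to f_0$ in $L^2$.

Choose $J$ with $2^{Jd}\le N<2^{(J+1)d}$, and $\tau>0$ with $(d+\tau)(1/p-1/2)<s$. Define
\[
V_j=\begin{cases}M_j2^{p(s+1)(J-j)},&j\le J,\\ 2^{Jd-\tau(j-J)},&j>J,\end{cases}
\qquad \delta_j=C_12^{-js}(M_j/V_j)^{1/p}.
\]
Round $a_{j,u}/\delta_j$ toward zero to obtain an integer vector $z_{j,u}$. Since $1\wedge t^2\le|t|^p$,
\[
\norm{z_{j,u}}_p^p\le V_j,\qquad \norm{a_{j,u}-\delta_jz_{j,u}}_2^2\le\delta_j^2(M_j\wedge V_j).
\]
The $L^2$ error at level $j$ is therefore at most a constant times
\[
2^{-Js}2^{-(J-j)}\quad(j\le J),\qquad 2^{-Js}2^{-(j-J)\{s-(d+\tau)(1/p-1/2)\}}\quad(j>J).
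\]
These errors sum to $O(N^{-s/d})$. When $V_j<1$ we have $z_{j,u}=0$, so only levels $j\le J(1+d/\tau)$ remain. On these levels, $M_j$ and $\norm{z_{j,u}}_\infty$ are bounded by a fixed power of $N$.

\paragraph{Step 2: storing the integers.}
Fix $z=z_{j,u}$, and number the cubes $1,\dots,M_j$ by an affine function of $i$. Give each nonzero entry $z(i)$ the cost $1+\log_2g_i+\log_2|z(i)|$, where the gap $g_i$ is the distance to the previous nonzero position, or to $0$ if there is none. There are $m\le M_j\wedge V_j$ nonzero entries. By concavity, their total cost satisfies
\[
H(z)\le m\Big(1+\log_2\frac{M_j}m+\frac1p\log_2\frac{V_j}m\Big)\lesssim(M_j\wedge V_j)(1+|j-J|).
\]
Hence $\sum_{j,u}H(z_{j,u})\lesssim N$.

Put $\ell=\frac18\log_2N$. Split the nonzero entries from left to right into groups. A group consists of a \emph{leader} followed by the longest run of entries whose total cost is at most $\ell$. A run together with the next leader costs more than $\ell$, so there are at most $1+H(z)/\ell$ groups.

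Call the list of gaps and values in a run its \emph{pattern}. A positive integer $g$ has a prefix code of length at most $2\log_2g+1$. With one more bit for each sign, a pattern is described by at most $3\ell$ bits. So fewer than $2^{3\ell+1}$ patterns occur, each with at most $\ell$ entries. Number them $1,2,\dots$, and define three functions on the integers, each equal to zero where it is not specified:
\begin{itemize}
\item $F_1(i)=z(i)$ if $i$ is a leader;
\item $F_2(i)=M_j\iota-i_0$ if $i_0$ is the last leader with $i_0\le i$ and $\iota$ is the number of its pattern;
\item $F_3(M_j\iota+o)$ is the value that pattern $\iota$ places at distance $o$ after its leader, for $1\le o<M_j$.
\end{itemize}
Then $z(i)=F_1(i)+F_3(i+F_2(i))$ for $1\le i\le M_j$. The functions $F_1$ and $F_2$ have $O(1+H(z)/\log N)$ jumps, and $F_3$ has $O(\ell2^{3\ell})=O(\sqrt N)$ jumps. A jump between $i$ and $i+1$ is produced by a multiple of $\zeta(t-i)-\zeta(t-i-1)$.

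We pass every intermediate scalar $t$ through the two units $\zeta(t)$ and $\zeta(-t)$. Then parameter counts add under composition, up to a constant factor. Thus $i\mapsto z(i)$ is computed at bounded depth with $O(H(z)/\log N+\sqrt N)$ parameters of polynomial size in $N$.

\paragraph{Step 3: arithmetic.}
Put $m_0=2^{\lfloor\frac12\log_2N\rfloor}$. For $m\le m_0$, replace the jumps of $t\mapsto\lfloor mt\rfloor$ on $[0,1)$ by ramps of width $\varsigma/m$. This gives a network with $O(m)$ parameters and values in $[0,m]$. A bounded number of applications to successive remainders computes $\lfloor2^jx\rfloor$ outside a set of measure $O(\varsigma)$. On all of $[0,1]^d$, the computed values of $z(i)$ and $2^jx-i$ are bounded by a power of $N$ that does not depend on $\varsigma$.

For products we use the construction of \citet{yarotsky2017}, at bounded depth as in \citet{petersen2018}. Let $\phi(t)=t(1-t)$, let $\phi_0$ be its linear interpolant at the multiples of $1/m_0$, and let $\psi$ be the sawtooth that maps each of these $m_0$ intervals onto $[0,1]$. Then $\phi=\phi_0+m_0^{-2}\phi\circ\psi$ on $[0,1]$. A bounded number of iterations approximates $\phi$ within any prescribed negative power of $N$, using $O(\sqrt N)$ parameters. By rescaling and polarization, the same holds for a product of boundedly many factors of polynomial size.

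Compute the $O(\log N)$ terms $\delta_jz_{j,u}(i)(2^jx-i)^u$ in parallel, each to accuracy $N^{-s/d-1}$, and add them. Take $\varsigma$ to be a sufficiently small fixed power of $1/N$. We obtain a network $g$ with $\norm{g-f_0}_{L^2}\lesssim N^{-s/d}$. It has a bounded number $D$ of hidden layers and
\[
O(N/\log N+\sqrt N\log N)=O(N/\log N)
\]
nonzero parameters, all bounded by $R=N^{A_1}$ for large $N$. The integers $D$ and $A_1$ depend only on upper bounds for $d$, $s$, $1/p$ and $1/\tau$, so they are locally bounded.

\paragraph{Step 4: the given architecture.}
Divide all weights by $R$ and the biases of layer $l$ by $R^l$. The output becomes $R^{-(D+1)}g$, and all parameters lie in $[-1,1]$. Put the positive and negative parts of this output in two units of layer $D+1$. Carry them to the output along two paths of $L-D$ edges, with weights $R^{(D+1)/(L-D)}$ and a minus sign on the last edge of the second path. These weights are bounded by $B$ if we set $A_0=A_1(D+1)$. After units with no incoming parameter are discarded, every layer has at most $k_0\le W$ units. \qed

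\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

We may assume $M_n\le\log n$. Put $N=\lceil n^{d/(2s+d)}\rceil$ and $t_n=N+\nu n^\eta$. Lemma \ref{lem:tail}, with a sufficiently small exponent in place of $\eta$, gives
\begin{equation}\label{eq:tail}
\Pi\big(k(\gamma)>C_1Lt/\log n\big)\le6Le^{-t}\qquad\text{for }t_n\le t\le t_n(\log n)^3 .
\end{equation}
Note that $\log T\lesssim\log n$ and $\lambda\lesssim L\log n$.

Since $B\ge n$ and $L\ge D+A_0$, Lemma \ref{lem:approx} provides $g_n=f_{\theta^*}$ with $\norm{g_n-f_0}_{L^2}^2\lesssim t_n/n$ and $k_0\lesssim N/\log n$. Let $\gamma^*$ be as in Lemma \ref{lem:mass}(i). Choose $t=C_2t_n$ in \eqref{eq:tail}, with $C_2$ so large that $6Le^{-t}\le T^{-k_0}/2$. Then
\[
\Pi\big(\gamma\supset\gamma^*,\ k(\gamma)\le C_1C_2Lt_n/\log n\big)\ge T^{-k_0}/2 ,
\]
and Lemma \ref{lem:mass}(i) yields
\begin{equation}\label{eq:mass2}
-\log\Pi(\norm{f_\theta-g_n}_\infty\le1/n)\lesssim L^2t_n .
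\end{equation}
So \eqref{eq:mass} holds with $n\bar\epsilon_n^2=L^2t_n$.

Now take $t=M_nL^2t_n$ and $\mathcal F_n=\mathcal F(C_1Lt/\log n)$. By \eqref{eq:tail}, $-\log\Pi(\mathcal F_n^c)/(n\bar\epsilon_n^2)\to\infty$. By Lemma \ref{lem:covering},
\[
\log\mathcal N(1/n,\mathcal F_n,\norm{\cdot}_\infty)\lesssim M_nL^4t_n\lesssim M_nn\epsilon_n^2 .
\]
Apply Lemma \ref{lem:contraction}(iii) with the rate $\sqrt{M_n}\,\epsilon_n$ and the diverging factor $\sqrt{M_n}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We show that the posterior places a kink in each of $m$ gaps of the design. Each kink then contributes one Gaussian degree of freedom.

\paragraph{Step 1: gaps.}
Let $z_1<\dots<z_n$ be the first coordinates of the design points. With probability tending to one, they are $n^{-3}$-separated, $\norm{\xi}_n\le2\sigma$, and there are disjoint open intervals $I_1,\dots,I_m\subset[0,1]$ such that
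\begin{itemize}
\item no $I_j$ contains a point $z_i$;
\item each of the $m+1$ components of $[0,1]\setminus\bigcup_jI_j$ contains at least two points $z_i$;
\item $\nu|I_j|\ge\kappa(\log n)^2$ for all $j$.
\end{itemize}
In case (a), use the intervals removed at one stage of the construction of $K$, chosen so that their number satisfies $2\nu/(\log n)^4\le m<4\nu/(\log n)^4$. Their length is of order $1/(m(\log n)^2)$. Each component has probability at least $1/(2m)=n^{-b+o(1)}$, so a union bound gives the second property.

In case (b), the expected number of pairs $z_i,z_{i'}$ within distance $1/(n\log n)$ is $O(n/\log n)$. So we can choose $m=\lceil n/3\rceil$ of the intervals $(z_{2i},z_{2i+1})$, $1\le i\le n/2-1$, with length at least $1/(n\log n)$.

In both cases it suffices to prove that $\Pi(\norm{f_\theta-f_0}_n^2\le\sigma^2m/(2n)\mid\Dn)\to0$. We work with such data. In particular, $\norm{y}_n\le F+2\sigma$.

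\paragraph{Step 2: typical networks.}
A vertex of layer $l$ is \emph{linear} if it computes $\alpha x_1$, and \emph{constant} if it computes $\alpha$, for some $(B/2)^l\le\alpha\le B^l$. Call $\theta$ \emph{typical} if
\begin{enumerate}[(T1)]
\item layer $L-1$ has at most $Cc^{L-1}$ live units, and at least $\kappa c^{L-1}$ units of each of the two kinds;
\item at least $W/2$ units of layer $L$ have no outgoing edge and between $c/2$ and $2c$ incoming edges.
\end{enumerate}

Consider the Bernoulli model. The analogue of (T1) holds in layer $0$. Suppose that it holds in layer $l-1$. The units of layer $l$ are conditionally independent, and each is live with probability $O(c^l/W)$. A unit is of a given kind if its only live edge comes from a vertex of that kind and has weight in $[B/2,B]$. Since $c^l\le W$ and $\rho\to0$, this has probability at least
\[
\tfrac14\kappa c^{l-1}\rho(1-\rho)^{Cc^{l-1}+1}\gtrsim c^l/W .
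\]
By Chernoff's bound and induction, with constants depending on $L$ and $d$, (T1) fails with probability at most $Ce^{-\kappa c}$. The units of layer $L$ have the property in (T2) independently, each with probability tending to one. So (T2) fails with probability at most $e^{-\kappa W}$.

The mode $S$ of $\mathrm{Bin}(T,\rho)$ has probability at least $1/(T+1)$, and $c\ge\nu$ grows polynomially in $n$. Hence atypical parameters have mass at most $e^{-\kappa c}$ under \eqref{eq:prior} as well, for a smaller $\kappa$.

Their posterior mass tends to zero in probability. In case (a), \eqref{eq:dilute2} gives $c\ge n^{(b+2)/3-o(1)}$. For small $\eta$ we thus have $t_n=n^{b+\eta+o(1)}=o(c)$, and \eqref{eq:mass2} and Lemma \ref{lem:contraction}(i) apply. In case (b), apply \eqref{eq:anderson} to the parameters of the output layer, with rank at most $n$. This gives $\Pi(\norm{f_\theta}_n\le1)\ge e^{-Cn\log n}$, so $\int\Lambda\,d\Pi\ge e^{-Cn\log n}$. Now use $c\ge\nu=n^{b+o(1)}$, the identity $\E\Lambda(f)=1$ and Markov's inequality.

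\paragraph{Step 3: every gap contains a kink.}
Fix $I=I_j$. The \emph{state} of a unit $v$ in layer $L$ consists of its $W+1$ incoming parameters and its outgoing weight. Let $e_v$ be the number of these that belong to $\gamma$. Condition on all the $e_v$ and on all parameters that belong to no state. Under the prior, the states are now independent, and the support of each is a uniform subset of size $e_v$.

Call $v$ an \emph{$I$-unit} if it has an outgoing edge and
\[
h_v(x)=\alpha\,\zeta(x_1-\tau)\qquad\text{with }\tau\in I\text{ and }\alpha\ge(B/4)^L .
\]
If (T1) holds and $c/2\le e_v\le2c$, we claim that
\begin{equation}\label{eq:kink}
P(v\text{ is an $I$-unit})\ge\kappa\nu|I|/W .
\end{equation}
Fix a linear unit $\alpha_1x_1$ and a constant unit $\alpha_2$ in layer $L-1$. With probability of order $(c/W)^3$, the support contains the edges from these two units and the outgoing edge. Given this, it contains no other live incoming edge with probability at least $(1-Cc^{L-1}/W)^{2c}\gtrsim1$. These events are disjoint for different pairs, so their total probability is at least $\kappa c^{2L-2}(c/W)^3=\kappa\nu/W$.

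Let $w_1,w_2$ be the two incoming weights. With probability $2^{-L-1}$ we have $2^{-L}B\le w_1\le2^{1-L}B$. Then $w_1\alpha_1\ge(B/4)^L$ and $2\cdot4^{-L}B\le w_1\alpha_1/\alpha_2\le B$. So $\tau=-w_2\alpha_2/(w_1\alpha_1)$ has conditional density at least $4^{-L}$ on $[0,1]$. This proves \eqref{eq:kink}.

Let $U$ be the set of units in layer $L$ that either are $I$-units or have no outgoing edge. Condition also on $U$ and on the states outside $U$, and let $\mathcal G$ be the resulting $\sigma$-field. Let $G\in\mathcal G$ be the event that (T1) holds and at least $W/2$ units of $U$ have $c/2\le e_v\le2c$. Every typical parameter lies in $G$. The states in $U$ remain independent given $\mathcal G$, and the conditioning only increases the probability in \eqref{eq:kink}. Hence
\begin{equation}\label{eq:empty}
\Pi(\text{no $I$-unit}\mid\mathcal G)\le e^{-\kappa\nu|I|/2}\quad\text{on }G .
\end{equation}

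Write $f_\theta=f^-+f^+$, where $f^+$ is the contribution of the $I$-units. Then $f^-$ is $\mathcal G$-measurable. Since $I$ contains no $z_i$, the restriction of $f^+$ to the design lies in the span of $1\{x_1\ge\sup I\}$ and $x_11\{x_1\ge\sup I\}$, whatever the number of $I$-units. Their outgoing weights are still independent and uniform. With $\delta=1/(nQ^{L+1})$, inequality \eqref{eq:anderson} for rank two gives
\[
\Pi(\norm{f^+}_n\le\delta\mid\mathcal G)\ge n^{-C}.
\]
On this event $\Lambda(f_\theta)\gtrsim\Lambda(f^-)$, because $\norm{y-f^-}_n\lesssim Q^{L+1}$. So the prior expectation of $\Lambda(f_\theta)$ given $\mathcal G$ is at least $n^{-C}\Lambda(f^-)$. When there is no $I$-unit, $f_\theta=f^-$. Bayes' formula and \eqref{eq:empty} now give
\[
\Pi(G\cap\{\text{no $I$-unit}\}\mid\Dn)\le n^Ce^{-\kappa(\log n)^2}.
\]
Sum over the $m\le n$ intervals and use Step 2. With posterior probability tending to one, there is an $I_j$-unit for every $j$.

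\paragraph{Step 4: the output weights avoid the boundary of the slab.}
Put $\beta=1/(nW)$. Condition on $\gamma$ and on the parameters of the hidden layers. Multiplying the at most $W+1$ output parameters by $1-\beta$ replaces $f_\theta$ by $(1-\beta)f_\theta$, and by convexity
\[
\norm{y-(1-\beta)f_\theta}_n^2\le\norm{y-f_\theta}_n^2+\beta\norm{y}_n^2 .
\]
By a change of variables, the posterior probability that all output parameters are at most $(1-\beta)B$ in absolute value is at least
\[
(1-\beta)^{W+1}\exp\{-n\beta\norm{y}_n^2/(2\sigma^2)\}\to1 .
\]

\paragraph{Step 5: posterior spread.}
Suppose that there is an $I_j$-unit for every $j$, and select the first one. This choice depends only on $\gamma$ and the hidden layers. Let $a\in[-B,B]^m$ be the vector of outgoing weights of the selected units, and condition on everything else. Let $\Phi a$ be the restriction to the design of
\[
\sum_ja_j\alpha_j\zeta(x_1-\tau_j).
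\]
On each of the $m+1$ components in Step 1, this function is affine in $x_1$. Its slope there is a difference quotient at two design points, so it is at most $2n^{7/2}\norm{\Phi a}_n$ in absolute value. Consecutive slopes differ by $a_j\alpha_j$. Since $B\ge W\ge n$ and $L\ge5$,
\begin{equation}\label{eq:inverse}
\norm{a}_\infty\le4n^{7/2}(4/B)^L\norm{\Phi a}_n=o(\beta B)\,\norm{\Phi a}_n\qquad(a\in\mathbb R^m).
\end{equation}
In particular, $\Phi$ is injective. The conditional posterior of $a$ is the restriction to $[-B,B]^m$ of the Gaussian law $\Gamma$ with density proportional to $\exp\{-n\norm{\Phi(a-\hat a)}_n^2/(2\sigma^2)\}$, where $\hat a$ is the least squares solution. Let
\[
E=\big\{a:\ \norm{a}_\infty\le(1-\beta)B,\ \ \norm{f_\theta-f_0}_n^2\le\sigma^2m/(2n)\big\}.
\]
Suppose that $E$ contains a point $a^\circ$. The vector $\Phi(\hat a-a^\circ)$ is an orthogonal projection of the residual at $a^\circ$, so $\norm{\Phi(\hat a-a^\circ)}_n\le3\sigma$. By \eqref{eq:inverse}, the cube $[-B,B]^m$ then contains the ellipsoid $\norm{\Phi(a-\hat a)}_n\le2\sigma$. This ellipsoid has $\Gamma$-mass $P(\chi_m^2\le4n)\ge3/4$.

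Projection onto the range of $\Phi$ and Anderson's inequality give $\Gamma(E)\le P(\chi_m^2\le m/2)$. The conditional posterior mass of $E$ is therefore at most $\frac43P(\chi^2_m\le m/2)$, which tends to zero. Together with Steps 3 and 4, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:original}}\label{pf:original}

Put $N=\lceil(n/\log n)^{d/(2s+d)}\rceil$. In both parts $c$ is bounded, $\rho\to0$, and $B^{L-D}$ exceeds every fixed power of $n$. Lemma \ref{lem:approx} gives a network $g_n$ with
\[
n\norm{g_n-f_0}_{L^2}^2\lesssim N\log n,\qquad k_0\lesssim N/\log n=o(W).
\]
By Lemma \ref{lem:mass}(ii), $-\log\Pi(\norm{f_\theta-g_n}_\infty\le1/n)\lesssim N\lambda/\log n$.

In part (b), $\lambda\asymp(\log n)^2$. So \eqref{eq:mass} holds with $n\bar\epsilon_n^2=N\log n$, and Lemma \ref{lem:contraction}(ii) gives the claim.

In part (a), $\lambda\asymp H_n^2(\log n)^2$, so \eqref{eq:mass} holds with $n\bar\epsilon_n^2=H_n^2N\log n$. For large $n$ the prior is dilute and $\nu\le1$, by the computation before Corollary \ref{cor:adaptive}. Apply Lemma \ref{lem:tail} with a small $\eta$ and $t=H_nn\bar\epsilon_n^2$. It shows that $\mathcal F_n=\mathcal F(CH_nt)$ satisfies $\Pi(\mathcal F_n^c)\le6Le^{-t}$. By Lemma \ref{lem:covering},
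\[
\log\mathcal N(1/n,\mathcal F_n,\norm{\cdot}_\infty)\lesssim H_n^6N(\log n)^3\lesssim n^{d/(2s+d)}(\log n)^3 .
\]
Lemma \ref{lem:contraction}(iii) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:shrinkage}}\label{pf:shrinkage}

Write $\theta=\theta^{(1)}+\theta^{(0)}$, where $\theta^{(1)}$ keeps the coordinates drawn from the slab. Then $\theta^{(1)}$ follows the Bernoulli model. Given $\theta^{(1)}$, we have $\norm{\theta^{(0)}}_\infty\le na_n$ except with probability $2Te^{-n^2/2}$. In that case $\norm{f_\theta-f_{\theta^{(1)}}}_\infty\le1/n$ by \eqref{eq:lip}.

Lemmas \ref{lem:tail} and \ref{lem:mass}(i) hold in the Bernoulli model, so \eqref{eq:tail} and \eqref{eq:mass2} hold for $\theta^{(1)}$. Hence \eqref{eq:mass} holds for $f_\theta$. Replace $\mathcal F_n$ in Appendix \ref{pf:upper} by its $1/n$-neighborhood. The same net covers this neighborhood with radius $2/n$, and its complement has prior mass at most $6Le^{-t}+2Te^{-n^2/2}$. Lemma \ref{lem:contraction}(iii) applies as before. \qed

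\end{document}
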